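\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\pr}[1]{\Pr\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{definition}{Definition}

\begin{document}

\title{Elementary calculation of boundary crossing probabilities for Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moscovich and Nadler used the Fast Fourier Transform to compute, in $O(n^2 \log n)$ operations, the probability that a Poisson process with $n$ jumps stays between two arbitrary boundaries. We give a short elementary proof of their theorem, with the better bound $O(n^2)$. The algorithm starts from the polynomial $x^n$ and deletes one Taylor term for each integer crossing of a boundary.
\end{abstract}

\maketitle

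\section{Introduction}

Let $\hat F_n$ be the empirical distribution function of $n$ independent $U[0,1]$ variables, and let $\xi_n$ be a Poisson process of intensity $n$. For boundaries $g,h:[0,1]\to\mathbb{R}$, consider the \emph{non-crossing probabilities}
\begin{align} \label{eq:ecdf}
    \pr{\forall t \in [0,1]: g(t) < \hat F_n(t) < h(t)}
\end{align}
and
\begin{align} \label{eq:poisson}
    P_k := \pr{\forall t \in [0,1]: g(t) < \xi_n(t) < h(t) \ \big|\ \xi_n(1)=k}.
\end{align}
They give the exact level and power of Kolmogorov-Smirnov type tests, and they also arise in work on confidence bands \cite{Owen1995} and change points \cite{Worsley1986}.

For a single boundary, several $O(n^2)$ methods are available \cite{MNS2016, Moscovich2020}. For two boundaries, the recursions of No\'e \cite{Noe1972} and of Khmaladze and Shinjikashvili \cite{KS2001} take $O(n^3)$ operations. Moscovich and Nadler \cite{MN2017} proved that $O(n^2\log n)$ operations suffice.\footnote{This bound can also be extracted from two older methods, which are listed as cubic in \cite{MN2017, Moscovich2020}. Steck's determinant \cite{Steck1971} is of Hessenberg form and expands into a recursion (see \cite{WM2022} for an implementation). First-passage equations such as Durbin's \cite{Durbin1971} are triangular when ordered by time. Either way there are $O(n^2)$ terms, each containing a power that costs $O(\log n)$ multiplications by repeated squaring. These methods are thus quadratic if a power is counted as one operation. In this paper only $+,-,\times,\div$ and comparisons have unit cost.}
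They reduce the problem to finitely many times, write each Chapman-Kolmogorov step of the Poisson process as a convolution, and evaluate it by zero-padding, the convolution theorem and the Fast Fourier Transform (FFT).

This paper gives a simpler proof of their result, in a stronger form. As in \cite{MN2017}, the cost is the number of operations on real numbers, and the boundaries are supplied through their integer crossing times, defined in Eq.~\eqref{eq:times} below.

\begin{theorem} \label{thm:main}
    For arbitrary $g,h:[0,1]\to\mathbb{R}$, the probabilities $P_0,\ldots,P_n$ can be computed exactly in a total of $O(n^2)$ arithmetic operations and comparisons. The same holds for the probability in Eq.~\eqref{eq:ecdf}.
\end{theorem}

The idea, described in Section~\ref{sec:poisson}, is to let the $n$ jump times range over an interval $[0,x]$ of variable length. The volume of the admissible configurations is then a polynomial in $x$, and \emph{its Taylor expansion at $t$ sorts the configurations by their number of jumps up to time $t$}. Forbidding one value of this number deletes one term, which takes $O(n)$ operations. At most $2n+2$ deletions enforce both boundaries. No transform, determinant, linear system or fast exponentiation is needed, and the operation count uses only the binomial theorem.

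Several ingredients have precedents. The reduction to finitely many forbidden points is noted in \cite[Figure 1]{MN2017}; we prove the version we need. Subtracting paths according to their first forbidden point underlies the method of Durbin \cite{Durbin1971} and the one-sided algorithm of Moscovich \cite{Moscovich2020}. Polynomial volumes appear for one boundary in \cite{DLP2003, MNS2016}, and Niederhausen \cite{Niederhausen1981} treats two boundaries with piecewise polynomials. Our contribution is the deletion rule, by which a single polynomial carries the whole two-sided computation. We are not aware of an earlier statement of it.

Section~\ref{sec:ecdf} covers the empirical CDF, and Section~\ref{sec:pvalues} applies the result to goodness-of-fit testing.

\section{Non-crossing probability for a Poisson process} \label{sec:poisson}

For $u=(u_1,\ldots,u_k)$, write $N_u(t)=\#\{i: u_i\le t\}$. Given $\xi_n(1)=k$, the process $\xi_n$ is distributed as $N_u$ with $u$ uniform on $[0,1]^k$. Indeed, over a partition of $[0,1]$ into intervals of lengths $\ell_i$, both have increments $k_i$, where $\sum_i k_i=k$, with probability $k!\prod_i \ell_i^{k_i}/k_i!$. So $P_k$ is the volume of the set of $u\in[0,1]^k$ for which $g<N_u<h$ on $[0,1]$.

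We first replace the boundaries by a finite set of points. For $m=0,\ldots,n$, the \emph{integer crossing times} are
\begin{align} \label{eq:times}
    t_m^g=\inf\{t\in[0,1]: g(t)\ge m\},
    \qquad
    t_m^h=\sup\{t\in[0,1]: h(t)\le m\},
\end{align}
where a time is omitted if its set is empty. Call $(t_m^g,m)$ and $(t_m^h,m)$ the \emph{forbidden points}. List them as $(t_1,m_1),\ldots,(t_L,m_L)$ with $t_1\le\cdots\le t_L$, breaking ties arbitrarily, and put $t_0=0$. Note that $L\le 2n+2$.

\begin{lemma} \label{lemma:points}
    Let $u\in[0,1]^k$, with $k\le n$, have no coordinate in $\{t_1,\ldots,t_L\}$. Then $g<N_u<h$ on $[0,1]$ if and only if $N_u(t_j)\ne m_j$ for $j=1,\ldots,L$.
\end{lemma}

\begin{proof}
    The function $N_u$ is constant near each $t_m^g$. By the definition of the infimum, there is therefore a time $s_m\in[0,1]$ with
    \[
        N_u(s_m)=N_u(t_m^g) \quad\text{and}\quad g(s_m)\ge m.
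    \]
    If $N_u(t_m^g)=m$, then the lower boundary is violated at $s_m$. Conversely, suppose that $N_u(t)\le g(t)$ for some $t$, and choose such a $t$ with $m=N_u(t)$ as small as possible. Then $t_m^g$ exists and $t_m^g\le t$, so
    \[
        N_u(s_m)=N_u(t_m^g)\le m\le g(s_m).
    \]
    Thus $s_m$ is a violation too, and the minimality of $m$ forces $N_u(t_m^g)=m$. For $h$, reverse the inequalities and take $m$ as large as possible.
\end{proof}

The vectors excluded from the lemma have volume zero, so it remains to impose the $L$ conditions $N_u(t_j)\ne m_j$. We do this one condition at a time.

\begin{definition}
    For $0\le j\le L$, $0\le k\le n$ and any real $x\ge t_j$, let
    \[
        V_j^k(x):=\operatorname{vol}\left\{u\in[0,x]^k : N_u(t_i)\ne m_i \text{ for } i=1,\ldots,j\right\}.
    \]
    Here $x$ may exceed $1$, and the one-point space $[0,x]^0$ has volume $1$.
\end{definition}

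Clearly $V_0^n(x)=x^n$, and Lemma~\ref{lemma:points} gives $V_L^k(1)=P_k$.

\begin{lemma} \label{lemma:delete}
    On $[t_j,\infty)$, the function $V_j^n$ is a polynomial $p_j$, whose Taylor expansion at any $t\ge t_j$ is
    \begin{align} \label{eq:taylor}
        p_j(x)=\sum_{m=0}^n \binom{n}{m} V_j^m(t)\,(x-t)^{n-m}.
    \end{align}
    For $j<L$, deleting the term of degree $n-m_{j+1}$ from the expansion at $t_{j+1}$ gives $p_{j+1}$.
\end{lemma}

\begin{proof}
    Let $x\ge t\ge t_j$, and split the set measured by $V_j^n(x)$ according to $m=N_u(t)$. There are $\binom nm$ choices of the coordinates that lie in $[0,t]$. These coordinates alone decide the first $j$ conditions, and the other $n-m$ range freely over $(t,x]$. Hence the part with $N_u(t)=m$ has volume $\binom nm V_j^m(t)(x-t)^{n-m}$. Summing over $m$ with $t=t_j$ shows that $V_j^n$ is a polynomial, and summing with general $t$ gives Eq.~\eqref{eq:taylor}. For $t=t_{j+1}$, the next condition discards exactly the part with $m=m_{j+1}$.
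\end{proof}

By Eq.~\eqref{eq:taylor} with $j=L$ and $t=1$, the last polynomial is
\begin{align} \label{eq:output}
    p_L(x)=\sum_{k=0}^n \binom nk P_k\,(x-1)^{n-k}.
\end{align}
The following procedure therefore computes all the probabilities in Eq.~\eqref{eq:poisson} with $k\le n$.
\begin{enumerate}
    \item Sort the forbidden points by time and set $p(x)=x^n$.
    \item For each forbidden point $(t,m)$ in turn, delete the term of degree $n-m$ from the Taylor expansion of $p$ at $t$.
    \item For $k=0,\ldots,n$, output the Taylor coefficient of $p$ at $1$ of degree $n-k$, divided by $\binom nk$.
\end{enumerate}

To count operations, store $p$ throughout as $\sum_{r=0}^n a_rx^r$, and tabulate Pascal's triangle once, with $O(n^2)$ additions. By the binomial theorem, the Taylor coefficient of degree $d$ at $t$ is
\begin{align} \label{eq:coefficient}
    c=\sum_{r=d}^n \binom rd a_r\,t^{r-d},
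\end{align}
and subtracting $c\,(x-t)^d$ from $p$ is the update
\begin{align} \label{eq:update}
    a_r \leftarrow a_r-c\binom dr(-t)^{d-r}, \qquad r=0,\ldots,d.
\end{align}
Each takes $O(n)$ operations, including the computation of $1,t,\ldots,t^n$. Step 2 uses both formulas $L\le 2n+2$ times, and step 3 uses the first one $n+1$ times. Even insertion sort does step 1 in $O(n^2)$ comparisons. The total is $O(n^2)$, which proves the first assertion of Theorem~\ref{thm:main}.

The joint probabilities computed in \cite{MN2017} follow at no further asymptotic cost, given the constant $e^{-n}$: the process avoids both boundaries and ends at $k$ with probability $P_k\,e^{-n}n^k/k!$.

\section{Non-crossing probability for the empirical CDF} \label{sec:ecdf}

By definition, $n\hat F_n=N_u$ with $u$ uniform on $[0,1]^n$. Running steps 1 and 2 for the boundaries $ng$ and $nh$ thus gives
\[
    \pr{\forall t\in[0,1]: g(t)<\hat F_n(t)<h(t)}=V_L^n(1)=a_0+\cdots+a_n.
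\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Computing p-values for supremum-type statistics} \label{sec:pvalues}

Suppose we test whether a sample of size $n$ comes from a given continuous distribution $F$. Under the null hypothesis, applying $F$ to the sorted sample yields uniform order statistics $U_{(1)}\le\cdots\le U_{(n)}$. For the Kolmogorov-Smirnov, Berk-Jones and related statistics, the event that the statistic is less extreme than its observed value has, up to a null set, the form
\begin{align} \label{eq:box}
    \alpha_i<U_{(i)}\le\beta_i, \qquad i=1,\ldots,n,
\end{align}
with $\alpha_i,\beta_i\in[0,1]$ (see \cite[Section 4]{MN2017}). This is the event that $g<n\hat F_n<h$ on $[0,1]$, where
\[
    g(t)=\max\big(\{0\}\cup\{i:\beta_i\le t\}\big)-1,
    \qquad
    h(t)=\min\big(\{n+1\}\cup\{i:\alpha_i\ge t\}\big).
\]
The forbidden points of these boundaries are
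\[
    \Big(\min_{\ell\ge i}\beta_\ell,\ i-1\Big)
    \quad\text{and}\quad
    \Big(\max_{\ell\le i}\alpha_\ell,\ i\Big),
    \qquad i=1,\ldots,n,
\]
and can be listed in $O(n)$ comparisons. The $p$-value is $1-p_L(1)$, and is obtained from the bounds in Eq.~\eqref{eq:box} in $O(n^2)$ operations.

\subsection{Example and Numerical Remarks}

Take $n=2$ and the event that $|\hat F_2(t)-t|<1/3$ for all $t$. The boundaries for $2\hat F_2$ are $2t\pm 2/3$. Starting from $x^2$, the procedure runs as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
    \text{forbidden point} & \text{deleted term} & \text{remaining polynomial}\\ \hline
    (\tfrac16,1) & \tfrac13(x-\tfrac16) & x^2-\tfrac13x+\tfrac1{18}\\
    (\tfrac13,0) & (x-\tfrac13)^2 & \tfrac13x-\tfrac1{18}\\
    (\tfrac23,2) & \tfrac16 & \tfrac13x-\tfrac29\\
    (\tfrac56,1) & \tfrac13(x-\tfrac56) & \tfrac1{18}
\end{array}
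\]
As a check, the event requires one observation between $\frac16$ and $\frac13$ and the other between $\frac23$ and $\frac56$, which has probability $2\cdot\frac16\cdot\frac16=\frac1{18}$.

Finally, Theorem~\ref{thm:main}, like the bound proved in \cite{MN2017}, counts exact arithmetic operations. Moscovich and Nadler also report experiments in which their method is stable in double precision. We have run no experiments and make no such claim. Eqs.~\eqref{eq:coefficient} and \eqref{eq:update} involve terms of both signs, so for large $n$ in fixed precision their method may well remain preferable.

\section{References}

\begingroup
\renewcommand{\section}[2]{}
\begin{thebibliography}{99}

\bibitem{Owen1995}
A.~B. Owen, Nonparametric likelihood confidence bands for a distribution function, Journal of the American Statistical Association 90 (1995) 516--521.

\bibitem{Worsley1986}
K.~J. Worsley, Confidence regions and tests for a change-point in a sequence of exponential family random variables, Biometrika 73 (1986) 91--104.

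\bibitem{MNS2016}
A. Moscovich, B. Nadler, C. Spiegelman, On the exact Berk-Jones statistics and their $p$-value calculation, Electronic Journal of Statistics 10 (2016) 2329--2354.

\bibitem{Moscovich2020}
A. Moscovich, Fast calculation of $p$-values for one-sided Kolmogorov-Smirnov type statistics, arXiv:2009.04954 (2020).

\bibitem{Noe1972}
M. No\'e, The calculation of distributions of two-sided Kolmogorov-Smirnov type statistics, Annals of Mathematical Statistics 43 (1972) 58--64.

\bibitem{KS2001}
E. Khmaladze, E. Shinjikashvili, Calculation of noncrossing probabilities for Poisson processes and its corollaries, Advances in Applied Probability 33 (2001) 702--716.

\bibitem{MN2017}
A. Moscovich, B. Nadler, Fast calculation of boundary crossing probabilities for Poisson processes, Statistics and Probability Letters 123 (2017) 177--182. arXiv:1503.04363.

\bibitem{Steck1971}
G.~P. Steck, Rectangle probabilities for uniform order statistics and the probability that the empirical distribution function lies between two distribution functions, Annals of Mathematical Statistics 42 (1971) 1--11.

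\bibitem{WM2022}
J. Wang, J.~C. Miecznikowski, High precision implementation of Steck's recursion method for use in goodness-of-fit tests, Journal of Applied Statistics 49 (2022) 1348--1363.

\bibitem{Durbin1971}
J. Durbin, Boundary-crossing probabilities for the Brownian motion and Poisson processes and techniques for computing the power of the Kolmogorov-Smirnov test, Journal of Applied Probability 8 (1971) 431--453.

\bibitem{DLP2003}
M. Denuit, C. Lef\`evre, Ph. Picard, Polynomial structures in order statistics distributions, Journal of Statistical Planning and Inference 113 (2003) 151--178.

\bibitem{Niederhausen1981}
H. Niederhausen, Sheffer polynomials for computing exact Kolmogorov-Smirnov and R\'enyi type distributions, Annals of Statistics 9 (1981) 923--944.

\end{thebibliography}
\endgroup

\end{document}
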